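# When Does Importance-Aware Submodel Extraction Converge? An Exact Criterion for Model-Heterogeneous Federated Learning of Wide Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, a server can accommodate unequal devices by giving each client the largest-magnitude weights it can afford. The masks then move with the weights, and existing guarantees for this scheme contain an error term that need not vanish. We determine when the scheme converges on wide networks in the feature-learning scaling. Weights that cross the clients' thresholds couple the nested submodels through an explicit nonsymmetric *gain matrix*. For finitely many capacities, with submodel sizes that drift by a vanishing amount, all submodels approach stationarity on all admissible losses if and only if this matrix is diagonally stable. The rate is then $O(1/\sqrt T)$, with no residual term. Gaussian and uniform initializations pass this test when sizes shrink and every partial capacity is at most $0.65$. With the same initializations and capacity range, the unmodified FIARSE algorithm converges when capacities are spread out. In contrast, a nearly binary initialization, or a vanishing growth in submodel sizes, can make convex losses diverge.

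## 1 Introduction

Clients in federated learning (FL) often cannot hold the model that the server wants to train. Submodel extraction gives each of them a subset of its parameters. Static methods fix this subset [1], and rolling methods move it on a schedule [2]. FIARSE, proposed by Wu et al. [3], keeps the weights of largest magnitude. It stores no importance scores and performs well empirically.

The feedback that defines this method also makes it hard to analyze. Training changes the magnitudes, the magnitudes change the masks, and every mask change makes the objective jump. Wu et al. absorb the effect of masking into a term $\frac{32N}{T}\sum_t\delta_t^2\|x_t\|_2^2$, where $\delta_t$ is an assumed masking error. Their analysis does not show that this term vanishes.

Heterogeneity adds a further difficulty. A strong client updates weights that a weak client never sees, and it can push them into the weak client's submodel. The weak client has no such influence over the strong client's mask. Because of this asymmetry, the clients need not descend any common objective, however small the learning rate.

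We compute this interaction for wide layers and characterize when it is stable. The analysis includes local steps, partial participation, partial averaging, heterogeneous data, and the biased gradient of FIARSE.

**Contributions.**

- **Structurally**, we show that convergence for all admissible losses is equivalent to a semidefinite feasibility condition on an $n\times n$ matrix, where $n$ is the number of capacities (Theorem 5.4).
- **Algorithmically**, we verify the condition for standard initializations and slowly shrinking sizes. With spread-out capacities, the algorithm needs no modification (Theorem 5.5). For a family of deep residual networks, all submodels fit their training data simultaneously (Proposition 6.3).
- **Conversely**, we exhibit divergence. On the main capacity profile of [3], reversing an $o(1)$ drift in sizes turns guaranteed convergence into divergence on convex losses (Proposition 6.1).

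## 2 Related Work

**Convergence of Submodel Training.** The bounds of [3, 4] allow masks that depend on the weights, but they retain a masking error. The recent Fisher-based method [5] has the same term. Other analyses treat random or scheduled masks [6, 7, 8, 9]. In particular, Deng et al. [8] prove stationarity for the objective induced by such masks. Our masks depend on the weights being trained, and we assume nothing about their error or stability. In exchange, we require a width polynomial in the number of rounds.

**Sparsity in Wide Networks.** We use the feature-learning scaling of Yang and Hu [10]. Dey et al. [11] adapt it to static random masks, and Pham et al. [12] study masks chosen at initialization. Zhou et al. [13] observed empirically that changing a mask acts like training. The boundary term that we use also arises in dithered quantization [14] and in the degrees of freedom of hard thresholding [15]. Our subject is the interaction of several thresholds, each of which also blocks updates.

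**Diagonal Stability.** Weighted sums of individual energies are classical Lyapunov functions for interconnected systems [16]. We use this idea, together with the theorem of the alternative of Barker, Berman and Plemmons [17].

## 3 Preliminary: Magnitude-Based Submodel Training

**Problem Formulation.** The trainable parameters are $J$ layers of size $m\times m$, stacked into $X\in\mathbb R^{Jm\times m}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. The all-ones matrix is $\mathbf 1$. Indicators $\mathbb I\{\cdot\}$ and scalar functions act entrywise.

For $\gamma\in(0,1)$, let $\vartheta_\gamma(X)$ be the $\lfloor\gamma Jm^2\rfloor$-th largest magnitude in $X$, and set $\vartheta_1=0$. Define

$$M_\gamma(X)=\mathbb I\{|X|\ge\vartheta_\gamma(X)\},\qquad H_\gamma(X)=M_\gamma(X)\odot X.$$

There are $N$ clients, and client $i$ has capacity $\gamma_i$ and loss $F_i$. The objective of [3] is $\mathcal F(X)=\frac1N\sum_iF_i(H_{\gamma_i}(X))$. We write

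$$\nabla\mathcal F(X)=\frac1N\sum_i M_{\gamma_i}(X)\odot\nabla F_i(H_{\gamma_i}(X)),$$

which is its gradient away from ties.

Let $\gamma'_1<\dots<\gamma'_n$ be the distinct capacities. Class $l$ consists of the clients with capacity $\gamma'_l$. It contains a fraction $\pi_l$ of the clients and has average loss $\bar F_l$.

**The Algorithm.** Round $t=0,\dots,T-1$ has three steps.

- **Sampling.** The server draws a uniformly random set $\mathcal A_t$ of $A$ clients. Participant $i$ is assigned a size $\gamma_{i,t}\le\gamma_i$ and receives $Y=H_{\gamma_{i,t}}(X_t)$ together with its threshold $\vartheta$.
- **Local training.** The participant performs $K$ steps
$$Y\leftarrow Y-\frac\eta K\,G\odot\mathbb I\{|Y|\ge\vartheta\}\odot\beta(|Y|,\vartheta),$$
where $G$ is a stochastic gradient of $F_i$ at the *local model* $\mathbb I\{|Y|\ge\vartheta\}\odot Y$. Let $\bar G_{i,t}$ be the mean of these $K$ gradients.
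- **Aggregation.** The server adds to each weight its mean increment over the participants that received it.

FIARSE uses $\beta(a,\theta)=1+2a\theta/(a+\theta)^2$, with $\beta(a,0)=1$. We also allow $\beta\equiv1$.

## 4 The Gain Matrix

**Solution Overview.** We initialize $X_0=W/\sqrt m$, where $W$ has i.i.d. symmetric entries and $|W_{11}|$ has density $\rho$. Define the nominal threshold $\theta(\gamma)$ by $\int_{\theta(\gamma)}^\infty\rho=\gamma$, with $\theta(1)=0$. Put

$$\theta_l=\theta(\gamma'_l),\qquad \theta_{i,t}=\theta(\gamma_{i,t}),\qquad X_0^\gamma=\mathbb I\{|W|\ge\theta(\gamma)\}\odot X_0.$$

Under feature learning, a step moves each weight by order $1/m$. Few weights cross a threshold, but each crossing changes a submodel entry by order $1/\sqrt m$. The two effects have the same total size. This section describes them informally, and Lemma B.1 makes the description rigorous.

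### 4.1 Response of a Submodel

A weight with $|W_e|=a$ receives the gradient of participant $i$ with multiplier

$$\psi_{i,t}(a)=\frac{\mathbb I\{a\ge\theta_{i,t}\}\,\beta(a,\theta_{i,t})}{\#\{j\in\mathcal A_t:\theta_{j,t}\le a\}},$$

where $0/0=0$. A submodel with threshold $\theta$ then responds as if it had taken a dense step with multiplier

$$\mathcal R_\theta\psi=\int_\theta^\infty\psi(a)\rho(a)\,da+\theta\rho(\theta)\psi(\theta).\tag{1}$$

The first term comes from weights inside the mask. The second comes from weights crossing its boundary, and it is zero when $\theta=0$.

To average over participants, let $c(a)$ count the clients whose nominal threshold is at most $\max(a,\theta_n)$. Following the sampling computation in [3], put

$$D(a)=\frac N{c(a)}\left(1-\binom{N-c(a)}A\Big/\binom NA\right),\qquad\tilde\rho=D\rho.$$

By symmetry, $D(a)/A$ is the expected reciprocal of the number of participants among these $c(a)$ clients, given that a specified one participates. Hence $D$ is nonincreasing and $1\le D\le\min(A,N/c(a))$.

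### 4.2 Size Schedules

The function $\psi_{i,t}$ jumps at every threshold used in round $t$. It therefore matters on which side of these thresholds later ones fall. For a small number $\zeta$, specified in Section 5, we consider three regimes. Clients of capacity $1$ always receive the full model.

- **Shrinking:** $\gamma_{i,t}=\gamma_i-t\zeta$.
- **Growing:** $\gamma_{i,t}=\gamma_i-(T-t)\zeta$.
- **Spread:** $\gamma_{i,t}=\gamma_i$, and every interval of length $2\zeta$ contains the capacities of at most $NT^{-3/2}$ clients with $\gamma_i<1$.

The spread regime is the unmodified algorithm on a diverse population. For the shrinking and spread regimes, the **gain matrix** is

$$\Lambda_{lk}=\int_{\max(\theta_l,\theta_k)}^\infty\beta(a,\theta_k)\tilde\rho(a)\,da+\mathbb I\{k\ge l\}\,\theta_l\,\tilde\rho(\theta_l)\,\beta(\theta_l,\theta_k).\tag{2}$$

For the growing regime, replace $k\ge l$ by $k>l$, and replace $\tilde\rho(\theta_l)$ by its left limit.

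The matrix $\Lambda$ does not depend on the losses. It is **diagonally stable** if $P\Lambda+\Lambda^\top P\succ0$ for some positive diagonal matrix $P$.

## 5 Convergence Analysis

We use three assumptions, whose constants do not depend on the width.

**Assumption 5.1 (Initialization).** The entries of $W$ have finite variance. All capacities below $1$ lie in the interior of a compact interval $\mathcal C\subset(0,1)$. The density $\rho$ is positive and Lipschitz on an open interval containing $\theta(\mathcal C)$.

**Assumption 5.2 (Feature-Learning Gradients).** Every stochastic gradient has rank at most $r$ and satisfies $\|G\|_{\max}\le\Gamma/m$.

**Assumption 5.3 (Smooth Losses).** Stochastic gradients are conditionally unbiased, $F_i\ge0$, $\mathbb EF_i(X_0^{\gamma_i})\le F_0$, and

$$\|\nabla F_i(X)-\nabla F_i(X')\|_F\le L\|X-X'\|.$$

One example contributes a rank-one gradient to each fully connected layer. Entries of order $1/m$ give gradients of Frobenius norm of order one. Section 6.2 verifies the assumptions for concrete networks.

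Throughout, $T$ exceeds a sufficiently large constant, and

$$m\ge T^8,\qquad \zeta=12\,\Gamma\bar\rho\,T/\sqrt m,\qquad \bar\rho=\max_{\theta(\mathcal C)}\rho.$$

The total drift in size is thus $T\zeta=O(m^{-1/4})$. We take $\eta=1/\sqrt T$ unless stated otherwise. Constants $C,c>0$ never depend on $m$ or $T$. Let $X_t^l$ denote the submodel offered to class $l$ at time $t$.

**Theorem 5.4 (Exact criterion).** *Fix the clients' capacities, suppose Assumption 5.1 holds, and use the shrinking or the growing schedule.*

*(a) If $\Lambda$ is diagonally stable, then for all losses satisfying Assumptions 5.2 and 5.3,*

$$\frac1T\sum_{t<T}\sum_{l=1}^n\mathbb E\|\nabla\bar F_l(X_t^l)\|_F^2\le\frac C{\sqrt T}.\tag{3}$$

*(b) Otherwise there are vectors $v_1,\dots,v_n\in\mathbb R^n$, not all zero, with*

$$\Big\langle v_l,\sum_k\Lambda_{lk}v_k\Big\rangle\le0\quad\text{for every }l.\tag{4}$$

*Any such vectors yield convex losses, satisfying Assumptions 5.2 and 5.3 with exact gradients and $F_0=2$, for which the following holds with probability at least $1/2$. At every $t\le T$, we have $\sum_l\|\nabla\bar F_l(X_t^l)\|_F^2\ge c$. Moreover, $\bar F_l(X_T^l)\ge c\sqrt T$ for every $l$ at which (4) is strict.*

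The next theorem verifies stability for unimodal initializations. Let $\underline\theta$ be the smallest positive threshold $\theta_l$.

**Theorem 5.5 (Unimodal initializations).** *Suppose Assumption 5.1 holds and $\rho$ is nonincreasing. Suppose also that either $\beta\equiv1$, or $\beta$ is the FIARSE factor and*

$$\int_b^\infty\frac{\rho(a)}a\,da\le\frac65\rho(b)\quad\text{for all }b\ge\underline\theta.\tag{5}$$

*(a) The matrix (2) is diagonally stable with $P=I$.*

*(b) In the spread regime, under Assumptions 5.2 and 5.3,*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal F(X_t)\|_F^2\le\frac C{\sqrt T},\tag{6}$$

*where $C$ is also independent of $N$ and $n$.*

**Corollary 5.6.** *Let the initialization be Gaussian or uniform, and let every capacity be at most $0.65$ or equal to $1$. Under Assumptions 5.1–5.3, FIARSE satisfies (3) with the shrinking schedule and (6) in the spread regime.*

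*Proof.* Condition (5) is scale invariant. For $\rho$ uniform on $[0,1]$, it follows from $\log(1/0.35)<1.2$. For a standard Gaussian, the integral is at most $\frac12\rho(b)\log(1+2/b^2)$ by [20, 5.1.20]. Here $b\ge\theta(0.65)>0.45$, so the logarithm is below $2.4$. ∎

**Remark 5.7.** This range contains every capacity profile used for training in [3]. Inequality (3) bounds the gradient in all coordinates, including pruned ones. If $\gamma'_n=1$ and $\bar F_n$ equals the global loss $F=\frac1N\sum_iF_i$, it bounds the quantity $\|\nabla F(X_t)\|_F^2$ studied in [3], without their residual term. If capacity is correlated with data, the full model instead approaches stationarity for the loss of the full-capacity clients.

## 6 Examples

### 6.1 Unstable Federations

Both examples use the FIARSE factor $\beta$.

**Proposition 6.1.** *Take a Gaussian initialization, four equally large classes with capacities $1/64,1/16,1/4,1$, and any $A$. The shrinking schedule satisfies (3). Under the growing schedule, (4) can be satisfied with strict inequality for the two smallest classes.*

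*Proof.* The first claim is Corollary 5.6. For the second, $\theta_1\approx2.418$ and $\theta_2\approx1.863$. These give $\theta_1/\theta_2<1.3$, $\theta_1\rho(\theta_1)>0.103$ and $\beta(\theta_1,\theta_2)>1.49$.

Since $\beta(a,\theta)/\theta$ decreases in $\theta$, we have $\Lambda_{11}\le1.3\Lambda_{21}$. Since $D\le4/3$ above $\theta_2$, we have $\Lambda_{22}\le\frac32\cdot\frac43\cdot\frac1{16}=\frac18$. Finally,

$$\Lambda_{12}\ge\tfrac1{64}+0.103\cdot1.49>\tfrac{1.3}8.$$

So there is an $x$ with $\Lambda_{11}/\Lambda_{12}<x<\Lambda_{21}/\Lambda_{22}$. Take the scalars $(v_1,v_2,v_3,v_4)=(-1,x,0,0)$. ∎

**Proposition 6.2.** *Let $|W_{11}|$ be uniform on $[1,1+h]$. Take three clients with capacities $0.95,0.96,1$, let $A=1$, and use the shrinking schedule. For small $h$, (4) can be satisfied with strict inequality for every client.*

*Proof.* Positive row and column scalings preserve the existence of strict solutions of (4). Multiply the first two rows of $\Lambda$ by $h$ and the first two columns by $2/3$. As $h\to0$, the result tends to

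$$\begin{pmatrix}1&1&1\\0&1&1\\0.95&0.96&1\end{pmatrix}.$$

Identify $\mathbb R^2$ with $\mathbb C$, put $w=0.4e^{\mathrm i\pi/3}$, and take $(v_1,v_2,v_3)=(w^2-w,\ w-1,\ 1)$. The three inner products are $-0.0064$, $-0.04$ and $-0.034$. They remain negative for small $h$. ∎

### 6.2 Deep Residual Networks

For an input $\xi$, set $u_0=0\in\mathbb R^q$ and

$$u_j=u_{j-1}+\tfrac1mB_j\,\sigma\big(X^{(j)}\varphi_j(u_{j-1},\xi)\big),\qquad j=1,\dots,J.$$

Here $X^{(j)}$ is the $j$-th trainable layer, $q$ is fixed, and the frozen matrices $B_j\in\mathbb R^{q\times m}$ have bounded entries. The coordinates of $\varphi_j\in\mathbb R^m$, their first two $u$-derivatives, and $\sigma',\sigma''$ are bounded. Each client has a fixed finite dataset with loss $\ell=\sqrt{1+|u_J-y|^2}-1$.

We require the last block to be nondegenerate. First, $\sigma'\ge c$ and $B_JB_J^\top\succeq cmI$. Second, some coordinates of $\varphi_J$ depend only on $\xi$, and their Gram matrix on each class's examples is at least $cmI$.

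**Proposition 6.3.** *Use the initializations and capacities of Corollary 5.6. For every $\epsilon>0$, there are $\eta$, $T$ and $\Gamma$, independent of $m$, with the following property. If $m\ge T^8$ and sizes shrink, then with probability at least $1-\epsilon$ there is a round in which every submodel has $|u_J-y|\le\epsilon$ on every example of its class.*

## 7 Conclusion

Magnitude-based extraction couples the submodels of a wide network through a nonsymmetric gain matrix, and diagonal stability of this matrix decides convergence. Unimodal initialization and slowly shrinking sizes provide stability, subject to a capacity condition when the biased gradient is used.

The analysis has limitations. It requires $m\ge T^8$, treats layers outside $X$ as frozen, and verifies the gradient assumptions only for the architecture of Section 6.2. It also leaves open the case of a few capacities repeated at exactly constant size. Proposition 6.1 shows that this case lies between arbitrarily close schedules with opposite behavior.

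## References

[1] E. Diao, J. Ding, V. Tarokh. HeteroFL. ICLR, 2021.

[2] S. Alam, L. Liu, M. Yan, M. Zhang. FedRolex. NeurIPS, 2022.

[3] F. Wu, X. Wang, Y. Wang, T. Liu, L. Su, J. Gao. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. NeurIPS, 2024.

[4] H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters. NeurIPS, 2023.

[5] Y. Afzal, J. D. Deng, H. Zhang. FedFIbOS: Fisher importance based optimal submodelling for heterogeneous federated learning. arXiv:2609.19559.

[6] E. Shulgin, P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484.

[7] Y. Demidovich, G. Malinovsky, E. Shulgin, P. Richtárik. MAST: Model-agnostic sparsified training. arXiv, 2023.

[8] Y. Deng, F. Qiao, M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132.

[9] F. Liao, A. Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. arXiv:2112.02668.

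[10] G. Yang, E. Hu. Feature learning in infinite-width neural networks. ICML, 2021.

[11] N. Dey, S. Bergsma, J. Hestness. Sparse maximal update parameterization. NeurIPS, 2024.

[12] H. Pham, T.-A. Ta, L. Tran-Thanh. Pruning at initialisation through the lens of graphon limit. arXiv:2602.06675.

[13] H. Zhou, J. Lan, R. Liu, J. Yosinski. Deconstructing lottery tickets. NeurIPS, 2019.

[14] R. Gray, T. Stockham. Dithered quantizers. IEEE Trans. Inform. Theory, 1993.

[15] R. J. Tibshirani. Degrees of freedom and model search. Statistica Sinica, 2015.

[16] E. Kaszkurewicz, A. Bhaya. *Matrix Diagonal Stability in Systems and Computation*. Birkhäuser, 2000.

[17] G. Barker, A. Berman, R. Plemmons. Positive diagonal solutions to the Lyapunov equations. Linear and Multilinear Algebra, 1978.

[18] B. Bollobás, V. Nikiforov. Hermitian matrices and graphs: singular values and discrepancy. Discrete Math., 2004.

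[19] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[20] M. Abramowitz, I. Stegun. *Handbook of Mathematical Functions*. 1964.

## A Useful Lemmas

Put $\Delta=\frac32\Gamma T/\sqrt m$ and $\mathcal E=Tm^{1/4}\log^{3/2}m$. Since $m\ge T^8$, we have $m\Delta^2=O(\mathcal E)$ and $\mathcal E/\sqrt m=O(T^{-1/2})$. We often use that $|M|\le M'$ entrywise implies $\|M\|\le\|M'\|$.

**Lemma A.1.** *Let $M,Y\in\mathbb R^{Jm\times m}$.*

*(a) $\|M\odot Y\|\le\operatorname{rank}(Y)\,\|Y\|_{\max}\|M\|$.*

*(b) (Cf. [18].) If the sum of $M$ over every set of $s$ rows and $s'$ columns is at most $\alpha\sqrt{ss'}$ in absolute value, then $\|M\|\le C\alpha\log m$.*

*Proof.* (a) Choose a basis $y_j$ of maximal volume among the rows of $Y$. By Cramer's rule, $Y=\sum_ju_jy_j^\top$ with $\|u_j\|_\infty\le1$. Then $M\odot Y=\sum_j\operatorname{diag}(u_j)M\operatorname{diag}(y_j)$.

(b) A nonnegative vector $u$, sorted in decreasing order and followed by a zero, is a combination of indicators of initial segments with coefficients $u_j-u_{j+1}$. Also,

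$$\sum_j(u_j-u_{j+1})\sqrt j=\sum_ju_j(\sqrt j-\sqrt{j-1})\le C\|u\|_2\sqrt{\log m}.$$

Apply this to the positive and negative parts of both test vectors. ∎

**Lemma A.2.** *With probability $1-O(1/m)$, the following hold.*

*(a) $|\vartheta_\gamma(W)-\theta(\gamma)|\le\Delta$ for all $\gamma\in\mathcal C$.*

*(b) For all $\theta\in\theta(\mathcal C)$, every row and column of $\Omega_\theta=\mathbb I\{||W|-\theta|\le10\Delta\}$ has at most $Cm\Delta$ ones. In particular, $\|\Omega_\theta\|\le Cm\Delta$.*

*(c) For all $a\ge0$, $\|\mathbb I\{|W|\ge a\}-\mathbb P(|W_{11}|\ge a)\mathbf 1\|\le C\sqrt m$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $|W|$ has uniform error $O(\sqrt{\log m}/m)=o(\Delta)$. Positivity of $\rho$ then gives (a). Chernoff's bound and a union bound over a grid of mesh $\Delta$ give (b).

For fixed $a$, (c) fails with probability at most $2e^{-m}$, by the norm bound for independent bounded centered entries [19, Theorem 4.4.5]. Apply it at $m$ equally spaced quantiles. The indicator of a band between consecutive quantiles then has norm $O(\sqrt m)$, and it dominates the error from rounding $a$. ∎

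Fix a constant $C_1$ and put $\bar r=TAKr+1$. Call a matrix $Z$ *$\theta$-admissible* if $\|Z-\theta\mathbf 1\|_{\max}\le5\Delta$ and $Z$ is entrywise within $C_1\Delta^2$ of a matrix of rank at most $\bar r$.

**Lemma A.3.** *With probability $1-O(1/m)$, simultaneously for all $\theta\in\theta(\mathcal C)$ and all $\theta$-admissible $Z,Z'$,*

$$\big\|\mathbb I\{W\ge Z\}-\mathbb I\{W\ge Z'\}-\tfrac12\rho(\theta)(Z'-Z)\big\|\le C\mathcal E.$$

*Proof.* Choose $b$ within $\Delta$ of $\theta$ from a fixed $\Delta$-net of $\theta(\mathcal C)$. Let $S(Z)=\mathbb I\{Z\le W<b+6\Delta\}$. Let $\bar S(Z)$ be the function $z\mapsto\mathbb P(z\le W_{11}<b+6\Delta)$ applied entrywise to $Z$.

The difference of indicators in the statement is $S(Z)-S(Z')$. Since $\rho$ is Lipschitz,

$$\bar S(Z)-\bar S(Z')=\tfrac12\rho(\theta)(Z'-Z)+O(\Delta^2)$$

entrywise. It therefore suffices to bound $\|S(Z)-\bar S(Z)\|$.

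Fix a rectangle of $s$ rows and $s'$ columns, and put $u=\bar r(s+s')\log m$. On this rectangle, the low-rank approximant to $Z$ is a product of two factors of inner dimension $\bar r$ with entries $O(m)$. Round both factors to multiples of $m^{-4}$. Shift their product by $\pm(C_1+1)\Delta^2$ and clip to $[b-6\Delta,b+6\Delta]$. This gives a deterministic family of $e^{O(u)}$ matrices. Every admissible $Z$ lies entrywise between two members that differ by $O(\Delta^2)$.

For each member, the sum of $S$ over the rectangle is a sum of independent Bernoulli variables with mean at most $C\Delta ss'$. By Bernstein's inequality, its deviation is at most $C(\sqrt{\Delta ss'u}+u)$. With $C$ large, this holds for all members, rectangles and net points at once.

The sum and its mean are also at most $Cm\Delta\min(s,s')$, using Lemma A.2(b). Since $\min(x+y,z)\le x+\sqrt{yz}$, the deviation is at most

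$$C\sqrt{\Delta ss'u}+C\sqrt{u\,m\Delta\min(s,s')}\le C\sqrt{ss'}\sqrt{\bar rm\Delta\log m}.$$

Both $S$ and $\bar S$ are monotone in $Z$. Passing from the family to $Z$ therefore costs a further $O(\Delta^2ss')$. Lemma A.1(b) gives the bound $C(\sqrt{\bar rm\Delta\log m}+m\Delta^2)\log m=O(\mathcal E)$. ∎

## B Reduction to Coupled Dense Models

Call a size $\gamma\in\mathcal C\cup\{1\}$ *fresh* at time $t$ if $\gamma=1$, or if $|\gamma-\gamma_{i,s}|\ge\zeta$ for all $s<t$ and $i\in\mathcal A_s$.

**Lemma B.1.** *There is an event of probability $1-O(1/m)$, depending only on $W$, on which the following holds. Let $\eta\le1$, and take any participants, any sizes in $\mathcal C\cup\{1\}$, and any matrices $G$ satisfying Assumption 5.2. If $\gamma$ is fresh at time $t\le T$, then*

$$\Big\|H_\gamma(X_t)-X_0^\gamma+\eta\sum_{s<t}\sum_{i\in\mathcal A_s}(\mathcal R_{\theta(\gamma)}\psi_{i,s})\,\bar G_{i,s}\Big\|\le\frac{C\mathcal E}{\sqrt m}.\tag{7}$$

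*If a participant receives this submodel in round $t$, all its local models are within $C(\eta+\mathcal E/\sqrt m)$ of it in spectral norm.*

*Proof.* Work on the events of Lemma A.2 and of Lemma A.3 for both $W$ and $-W$. Rescale by setting

$$x_t=\sqrt mX_t=W+\delta_t,\qquad Y_{i,s}=-\eta\sqrt m\,\bar G_{i,s},\qquad\upsilon=\tfrac32\eta\Gamma/\sqrt m.$$

A round moves any weight by at most $\upsilon\le\Delta/T$, locally or globally. So all global weights, and all received local weights, stay within $\Delta$ of $W$. Order statistics are $1$-Lipschitz in the maximum norm. Hence every rescaled threshold is within $2\Delta$ of its nominal value.

Call an entry $e$ *regular in round $s$* if $|W_e|$ is more than $3\Delta$ from every positive $\theta_{i,s}$ with $i\in\mathcal A_s$. Such an entry is received exactly by the participants with $\theta_{i,s}\le|W_e|$, and it stays active during their local steps. The factor $\beta$ is scale invariant, and it is Lipschitz when the threshold is bounded away from zero. Thus

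$$(x_{s+1}-x_s)_e=\sum_{i\in\mathcal A_s}\psi_{i,s}(|W_e|)(Y_{i,s})_e+O(\upsilon\Delta).\tag{8}$$

For other entries, (8) holds with error $O(\upsilon)$.

Let $\theta=\theta(\gamma)$ and $\tau=\vartheta_\gamma(x_t)$. Decompose

$$\sqrt m\,(H_\gamma(X_t)-X_0^\gamma)=\mathbb I\{|W|\ge\theta\}\odot\delta_t+\big(\mathbb I\{|x_t|\ge\tau\}-\mathbb I\{|W|\ge\theta\}\big)\odot x_t.\tag{9}$$

*The interior term.* By Lemma A.2(b), the errors in (8) contribute spectral norm $O(m\upsilon\Delta)$ per round, and hence $O(m\Delta^2)$ in total.

The function $f(a)=\mathbb I\{a\ge\theta\}\psi_{i,s}(a)$ is right-continuous with variation at most $3$. Integrating Lemma A.2(c) against $df$ gives $\|f(|W|)-(\int f\rho)\mathbf 1\|\le C\sqrt m$. By Lemma A.1(a),

$$\Big\|f(|W|)\odot Y_{i,s}-\Big(\int f\rho\Big)Y_{i,s}\Big\|\le C.$$

So the first term of (9) is within $O(\mathcal E)$ of $\sum_{s,i}(\int_\theta^\infty\psi_{i,s}\rho)\,Y_{i,s}$.

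*The boundary term.* It vanishes if $\gamma=1$, so let $\gamma<1$. Put $Q=\sum_{s<t}\sum_i\psi_{i,s}(\theta)Y_{i,s}$. This matrix has rank at most $\bar r-1$. Since $\sum_i\psi_{i,s}\le3/2$, it also has $\|Q\|_{\max}\le\Delta$.

Because $\zeta=8\bar\rho\Delta$, freshness places every earlier threshold $\theta_{i,s}$ at least $8\Delta$ from $\theta$. Consider the window $\mathcal W=\{e:||W_e|-\theta|\le4\Delta\}$. Its entries were regular in all earlier rounds, and no earlier $\psi_{i,s}$ jumps within $4\Delta$ of $\theta$. By (8), $\delta_t=Q+O(\Delta^2)$ on $\mathcal W$. The constant here fixes $C_1$.

Let $Q'$ equal $\delta_t$ on $\mathcal W$ and $Q$ elsewhere. Take any level $\tau'$ with $|\tau'-\theta|\le3\Delta$. Outside $\mathcal W$, neither $\delta_t$ nor $Q$ can move an entry across $\pm\tau'$. Therefore

$$\mathbb I\{\pm x_t\ge\tau'\}=\mathbb I\{\pm W\ge\tau'\mathbf 1\mp Q'\}.$$

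The matrices $\tau'\mathbf 1\mp Q'$ are $\theta$-admissible. Lemma A.3 yields, in spectral norm,

$$\mathbb I\{\pm x_t\ge\tau'\}-\mathbb I\{\pm W\ge\theta\}=\tfrac12\rho(\theta)\big((\theta-\tau')\mathbf 1\pm Q\big)+O(\mathcal E).\tag{10}$$

The second term of (9) is supported on $\mathcal W$, where $x_t=\theta\operatorname{sgn}W+O(\Delta)$. Up to $O(m\Delta^2)$, it is $\theta$ times the difference of the two cases of (10) at $\tau'=\tau$. It therefore equals $\theta\rho(\theta)Q+O(\mathcal E)$, which proves (7).

*Local models.* If $\gamma=1$, each entry moves by at most $\upsilon$, and the claim follows. Otherwise, a rescaled local model differs entrywise from the received one by at most

$$\upsilon\mathbf 1+(\tau+\upsilon)\,\mathbb I\{\tau\le|x_t|<\tau+\upsilon\}.$$

By (10) at $\tau$ and $\tau+\upsilon$, this matrix has norm $O(m\upsilon+\mathcal E)=O(\eta\sqrt m+\mathcal E)$. ∎

We now define one dense model per class. Let $\psi^\circ_{i,t}$ be $\psi_{i,t}$ computed from the capacities $\gamma_i$ in place of the sizes $\gamma_{i,t}$. Set

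$$Z_0^l=X_0^{\gamma'_l},\qquad Z_{t+1}^l=Z_t^l-\eta\sum_{i\in\mathcal A_t}(\mathcal R_{\theta_l}\psi^\circ_{i,t})\,\bar G_{i,t}.$$

In the growing regime, the boundary term here uses the left limit of $\psi^\circ_{i,t}$ at $\theta_l$. Write $g_{l,t}=\pi_l\nabla\bar F_l(Z_t^l)$ and $\kappa=\eta+T^{-1/2}$. Let $\mathbb E_t$ condition on $W$ and all earlier rounds.

**Lemma B.2.** *Let $\eta\le1$ and suppose Assumptions 5.1–5.3 hold. On an event of probability $1-O(1/m)$ depending only on $W$, the following hold.*

*(a) The offered submodel and the local models of a class-$l$ client are within $C\kappa$ of $Z_t^l$ in spectral norm. In the spread regime, at most $AN/\sqrt T$ clients are exceptions at time $t$, and they are determined by earlier rounds.*

*(b) $\|Z_{t+1}^l-Z_t^l\|_F\le C\eta$, and in Frobenius norm,*

$$\mathbb E_t[Z_{t+1}^l-Z_t^l]=-\eta\sum_k\Lambda_{lk}g_{k,t}+O(\eta\kappa).$$

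*In the spread regime, the constants do not depend on $N$ or $n$.*

*Proof.* (a) In the spread regime, $\psi^\circ=\psi$ and at most $AT\cdot NT^{-3/2}$ clients are not fresh. Lemma B.1 applies to the rest.

In the other two regimes every size is fresh, and we compare (7) with $Z_t^l$. All thresholds $\theta_{i,s}$ are within $O(T\zeta)$ of their class values. An earlier threshold of the same class lies below the current one when sizes shrink, and above it when they grow. With our convention on limits, the coefficients therefore differ by $O(T\zeta)$. The accumulated error is $O(T^2\zeta)=O(1/T)$.

It remains to compare the initial matrices in (7) with $Z_0^l$. After rescaling, each difference has independent bounded centered entries of variance $O(T\zeta)$. By the matrix Bernstein inequality [19, Section 5.4], all $n(T+1)$ differences have norm $O(\sqrt{mT\zeta\log m})=O(\mathcal E)$ with probability $1-O(1/m)$.

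(b) The coefficients and the Frobenius norms of the gradients are bounded, which gives the first claim. By (a) and Assumption 5.3, a nonexceptional participant $i$ of class $k$ has

$$\mathbb E_t[\bar G_{i,t}\mid\mathcal A_t]=\nabla F_i(Z_t^k)+O(\kappa).$$

Exceptional participants contribute an error $O(\eta/\sqrt T)$ in expectation. Finally,

$$\mathbb E_t\big[\mathbb I\{i\in\mathcal A_t\}\psi^\circ_{i,t}(a)\big]=\mathbb I\{a\ge\theta_k\}\,\beta(a,\theta_k)D(a)/N.$$

Applying $\mathcal R_{\theta_l}$ gives $\Lambda_{lk}/N$. Sum over $i$. ∎

Off the event of Lemma B.2, squared gradient norms are bounded. That event's complement therefore contributes only $O(1/m)$ to (3) and (6), and we work on the event from now on.

## C Main Proofs

### C.1 Proof of Theorem 5.4

**Part (a).** For $P=\operatorname{diag}(p_l)$ with $p_l>0$, put $\Phi_t=\sum_lp_l\pi_l\bar F_l(Z_t^l)$. Smoothness and Lemma B.2 give, in all three regimes,

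$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\eta\sum_{l,k}p_l\Lambda_{lk}\langle g_{l,t},g_{k,t}\rangle+C\eta\kappa.\tag{11}$$

Sum over $t$, and use $\Phi_T\ge0$, $\mathbb E\Phi_0\le C$ and $\eta=T^{-1/2}$. This gives

$$\frac1T\sum_{t<T}\mathbb E\sum_{l,k}p_l\Lambda_{lk}\langle g_{l,t},g_{k,t}\rangle\le\frac C{\sqrt T}.\tag{12}$$

If $P\Lambda+\Lambda^\top P\succ0$, the inner sum is at least $c\sum_l\|g_{l,t}\|_F^2$. Lemma B.2(a) and smoothness transfer the bound from $Z_t^l$ to $X_t^l$.

**Part (b).** The existence of the vectors is the alternative of [17], which we recall. Let $p$ range over the probability simplex, and let $S$ range over positive semidefinite matrices of trace one. If $\Lambda$ is not diagonally stable, then

$$\max_p\min_S\sum_lp_l(\Lambda S)_{ll}\le0,$$

since a positive value would persist for some strictly positive $p$. By the minimax theorem, some $S$ has $(\Lambda S)_{ll}\le0$ for all $l$. Vectors with Gram matrix $S$ satisfy (4).

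Now take any vectors satisfying (4). Choose matrices $E_1,\dots,E_n$ of unit Frobenius norm, each constant on its own block of $\lfloor m/n\rfloor$ columns and zero elsewhere. Put $V_l=\pi_l^{-1}\sum_j(v_l)_jE_j$. This matrix has rank at most one and entries $O(|v_l|/m)$. Give every client in class $l$ the loss

$$F_i(X)=\phi\big(2+\langle V_l,X\rangle\big),\qquad\phi(z)=\begin{cases}z^2/2,&|z|\le1,\\|z|-1/2,&|z|>1.\end{cases}$$

The variable $\langle V_l,Z_0^l\rangle$ has mean zero and variance $O(1/m)$. After scaling all $v_l$ by a small common constant, Assumptions 5.2 and 5.3 therefore hold.

Let $\hat Z_t^l$ follow the recursion for $Z_t^l$, with every class-$k$ gradient replaced by $V_k$. Then $\langle V_l,\hat Z_t^l\rangle$ is a random walk. Its i.i.d. steps are bounded by $C\eta\max_k|v_k|^2$ and have mean

$$-\frac\eta{\pi_l}\Big\langle v_l,\sum_k\Lambda_{lk}v_k\Big\rangle\ge0.$$

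Since $T\eta^2=1$, Kolmogorov's inequality applies uniformly in $T$. If the $v_l$ are small enough, then with probability at least $3/4$ every centered walk stays within $1/4$ of its start up to time $T$. With probability at least $1/2$, we also have $|\langle V_l,Z_0^l\rangle|\le1/4$ for all $l$, and the event of Lemma B.2 holds.

We show by induction that $Z_t^l=\hat Z_t^l$ on this event. Suppose this holds at time $t$. Since $V_l$ has rank at most one, $|\langle V_l,M\rangle|\le\|V_l\|_F\|M\|$ for every $M$. By Lemma B.2(a), the argument of $\phi$ at every offered or local model is at least $3/2-C/\sqrt T\ge1$. Hence every class-$l$ gradient equals $V_l$, which completes the induction.

The squared gradient norms therefore sum to the positive constant $\sum_l|v_l|^2/\pi_l^2$ at all times. If (4) is strict at $l$, the drift of the walk gives $\bar F_l(X_T^l)\ge c\eta T=c\sqrt T$. ∎

### C.2 Proof of Theorem 5.5

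**Part (a).** For $g\in\mathbb R^n$, define

$$U(a)=\sum_{\theta_l\le a}g_l,\qquad V(a)=\sum_{\theta_l\le a}\beta(a,\theta_l)g_l.$$

We prove that, for an absolute constant $c_*>0$,

$$g^\top\Lambda g\ge c_*\int U^2\tilde\rho\ge c_*\sum_{l,k}\min(\gamma'_l,\gamma'_k)\,g_lg_k.\tag{13}$$

The second inequality holds because $D\ge1$. The last form is positive definite, since the $\gamma'_l$ are distinct and positive. So (13) implies (a).

Take the right-continuous version of $\tilde\rho$. It is nonincreasing, so $\tilde\rho(a)=\nu((a,\infty))$ for a positive measure $\nu$. By (2),

$$g^\top\Lambda g=\int Q_R[V]\,\nu(dR),\qquad Q_R[f]=\int_0^RUf\,da+\sum_{\theta_l<R}\theta_lg_lf(\theta_l).$$

We have $2g_lU(\theta_l)=U(\theta_l)^2-U(\theta_l-)^2+g_l^2$. Summation by parts gives

$$Q_R[U]=\frac12\int_0^RU^2+\frac12R\,U(R-)^2+\frac12\sum_{\theta_l<R}\theta_lg_l^2.\tag{14}$$

If $\beta\equiv1$, then $V=U$, and (13) follows with $c_*=1/2$.

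For the FIARSE factor, $V=\frac32U-\frac12\bar U$, where

$$\bar U(a)=\sum_lg_l\frac{(a-\theta_l)_+^2}{(a+\theta_l)^2}.$$

This function is continuously differentiable on $(0,\infty)$ and constant on $(0,\underline\theta)$. Checking each summand gives

$$\bar U(a)=\int_0^1U(ax)\frac{4(1-x)}{(1+x)^3}dx,\qquad a\bar U'(a)=-\int_0^1U(ax)\frac{4(1-4x+x^2)}{(1+x)^4}dx.$$

The squares of the two kernels integrate to $31/15$ and $233/210$. By Cauchy–Schwarz,

$$\bar U(a)^2\le\frac{31}{15a}\int_0^aU^2,\qquad(a\bar U'(a))^2\le\frac{233}{210a}\int_0^aU^2.\tag{15}$$

Integration by parts gives $Q_R[\bar U]=R\,U(R-)\bar U(R)-\int_0^RU\,a\bar U'$. Combine this with (14), the inequality $\frac34x^2-\frac12xy\ge-\frac1{12}y^2$, and (15):

$$Q_R[V]\ge\frac34\int_0^RU^2-\frac R{12}\bar U(R)^2+\frac12\int_0^RU\,a\bar U'\ge\frac{26}{45}\int_0^RU^2+\frac12\int_0^RU\,a\bar U'.$$

Since $D$ is nonincreasing, $\tilde\rho$ inherits (5). Thus (15) and Fubini's theorem give

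$$\int(a\bar U')^2\tilde\rho\le\frac{233}{210}\int_0^\infty U(b)^2\int_{\max(b,\underline\theta)}^\infty\frac{\tilde\rho(a)}a\,da\,db\le\frac{233}{175}\int U^2\tilde\rho\le\frac43\int U^2\tilde\rho.$$

Integrate the bound on $Q_R[V]$ against $\nu$ and apply Cauchy–Schwarz. This proves (13) with $c_*=\frac{26}{45}-\frac1{\sqrt3}$, which is positive because $3\cdot26^2>45^2$.

**Part (b).** Apply (13) to each matrix entry and use (12) with $P=I$:

$$\frac1T\sum_{t<T}\mathbb E\sum_{l,k}\min(\gamma'_l,\gamma'_k)\langle g_{l,t},g_{k,t}\rangle\le\frac C{\sqrt T}.\tag{16}$$

Write $M_l=M_{\gamma'_l}(X_t)$. Lemma B.2(a) gives $\nabla\mathcal F(X_t)=\sum_lM_l\odot g_{l,t}+O(T^{-1/2})$ in Frobenius norm. The masks are nested, so

$$\Big\|\sum_lM_l\odot g_{l,t}\Big\|_F^2=\sum_{l,k}\langle M_{\min(l,k)},\,g_{l,t}\odot g_{k,t}\rangle.$$

A partial mask $M_l$ differs from $\mathbb I\{|W|\ge\theta_l\}$ only on the support of $\Omega_{\theta_l}$. Lemma A.2 therefore gives $\|M_l-\gamma'_l\mathbf 1\|\le CT\sqrt m$.

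The entrywise product of two stochastic gradients has rank at most $r^2$ and Frobenius norm $O(1/m)$. Averaging over independent pairs shows that $g_{l,t}\odot g_{k,t}$ has nuclear norm at most $C\pi_l\pi_k/m$. Replacing each $M_l$ by $\gamma'_l\mathbf 1$ thus changes the last sum by $O(T/\sqrt m)$. Now (6) follows from (16). ∎

### C.3 Proof of Proposition 6.3

**The assumptions hold on balls.** Let $a_j=\partial\ell/\partial u_j$. The gradient of one example in layer $j$ is

$$\tfrac1m(\sigma'\odot B_j^\top a_j)\,\varphi_j^\top,$$

and the Jacobian of block $j$ is $I+\frac1mB_j\operatorname{diag}(\sigma')X^{(j)}\partial_u\varphi_j$. On $\{\|X\|\le R\}$, these Jacobians and the $a_j$ are bounded by a constant $C_R$. This gives Assumption 5.2.

Now change $X$ by $e$ in spectral norm within the ball. Forward induction shows that each $u_j$ changes by at most $C_Re$. The vectors $\varphi_j$ and the preactivations change by at most $C_Re\sqrt m$ in Euclidean norm. By Cauchy–Schwarz, the Jacobians change by at most $C_Re$, and hence so do the $a_j$. This gives the smoothness in Assumption 5.3. For $J=1$, the constants do not depend on $R$.

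**Small gradients imply small errors.** Restrict the last-layer gradient to the columns whose features depend only on $\xi$. Nondegeneracy gives $\|\nabla\bar F_l\|_F^2\ge c\max|a_J|^2$, where the maximum is over the examples of class $l$. Also, $|a_J|=|u_J-y|/\sqrt{1+|u_J-y|^2}$. It therefore suffices to find a round in which all class gradients are small.

**Localization.** With probability $1-O(1/m)$, all $\|Z_0^l\|\le C_0$ by [19, Theorem 4.4.5], and then $\Phi_0\le C$. Fix $S,R\ge1$ and set $\eta=S/T$. Take $\Gamma$ and $L$ for the ball of radius $C_0+R+1$. Let $\mathcal T$ be the first time at which $\max_l\|Z_t^l-Z_0^l\|_F>R$, capped at $T$.

Lemma B.1 holds for arbitrary matrices $G$, so later gradients may be replaced by zero when applying it. Induction over the gradient evaluations then shows that, for large $T$, all local models before time $\mathcal T$ lie in the ball. Thus (11) holds before $\mathcal T$, and Theorem 5.5(a) gives

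$$\mathbb E\sum_{t<\mathcal T}\eta\sum_l\|g_{l,t}\|_F^2\le C+C_RS\kappa.$$

Here $C$ is independent of $R$ and $S$, and $\kappa\to0$ as $T\to\infty$.

Split $Z_{\mathcal T}^l-Z_0^l$ into its drift and martingale parts using Lemma B.2(b). By Cauchy–Schwarz, for large $T$,

$$\mathbb E\|Z_{\mathcal T}^l-Z_0^l\|_F\le C\sqrt S+C_R\big(\sqrt{S\eta}+S\kappa\big)\le C'\sqrt S.$$

Hence $\mathbb P(\mathcal T<T)\le C\sqrt S/R$. By Markov's inequality, outside a further event of probability $\epsilon/3$, some round has $\sum_l\|g_{l,t}\|_F^2\le C/(\epsilon S)$. Lemma B.2(a) transfers this to the offered submodels with gradient error $C_R\kappa$. Choose $S$ large, then $R$, and then $T$. ∎
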